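\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SKL}{\mathrm{SKL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Correcting Smoothing Bias in SS ANOVA and Conditional Gaussian Graphical Models for Optimal Density Estimation in High Dimensions}
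\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Liu and Wang (2019) write a joint density as $f(\bx)f(\by|\bx)$, with a smoothing spline ANOVA (SS ANOVA) model for the $d$-dimensional vector $\bX$ and a sparse conditional Gaussian graphical model (cGGM) for the $p$-dimensional vector $\bY$. Their main theorem bounds a proxy for the symmetrized Kullback-Leibler (KL) divergence when $d$ is fixed, the sample size exceeds $p$, and an incoherence condition holds. We bound the divergence itself, without incoherence, and allow both $d$ and $p$ to be far larger than the sample size. For spline models in which each variable enters a bounded number of terms, the KL rate is minimax optimal, and so is the symmetrized rate if either $d$ or the degree of $\bY$ is bounded. The estimator uses only convex programs and low-dimensional integrals. The obstacle is smoothing bias. Under long range dependence, a bias of size $\epsilon$ in each component can cost $d\epsilon$ in divergence rather than $d\epsilon^2$. We give an explicit correction that restores the order $d\epsilon^2$ for any bounded initial estimate, with no smoothness, mixing or correlation decay condition.
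\end{abstract}

\section{Introduction}

A multivariate density can be estimated from a moderate sample only if it has some structure. SS ANOVA models supply structure by writing the log density as a sum of smooth functions of few variables (Gu, 2013). Their likelihood contains an integral over all variables, which led Jeon and Lin (2006) to replace it by a pseudo likelihood. To reach higher dimensions, Luo, Liu and Wang (2019) kept the SS ANOVA model for a block $\bX$ of $d$ variables and used a cGGM for the remaining $p$ variables $\bY$. They call this the cSScGG model. Their main result, Theorem 3 of that paper, gives the rate
\begin{equation}
n^{-5/2}p^{5/2}(\log pd)^{5/2}+n^{-1}p^2\log pd+n^{-1}\lambda_1^{-1/s}+\lambda_1^q
\label{eq:old}
\end{equation}
for the joint density, where $\lambda_1$ is a smoothing parameter and $s,q$ describe smoothness. It requires mutual incoherence and $n\gtrsim\max\{\gamma^4,p+s_\Lambda\}\log pd$, where $\gamma$ is the maximum degree of $\bY$ and $s_\Lambda$ counts the nonzero off-diagonal entries of its conditional precision matrix. The error in $f(\bx)$ is measured by a quadratic proxy for the divergence. The dimension $d$ is in effect fixed, since constants such as the supremum of the inverse density can grow exponentially with $d$.

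Several other results address structured densities. Liu et al.\ (2011) obtained KL bounds for forests, and Huang, Chi and Chen (2026) obtained rates for sparse Bayesian networks. For undirected graphs with cycles, Janofsky (2015) studied the KL risk of a regularized series maximum likelihood estimator, which is intractable in general. Vandermeulen, Tai and Aragam (2024) found the optimal $L_1$ rate, up to logarithms, for Lipschitz densities on a fixed graph, also with an intractable estimator. Local and score matching criteria avoid the normalizing integral and have been applied to pairwise ANOVA models by Dong and Wang (2022) and Fan et al.\ (2026). On finite alphabets, Abbeel, Koller and Ng (2006) gave a polynomial time estimator for bounded degree models whose symmetrized KL error is of order $d/\sqrt n$ up to logarithms. For Ising models, the minimax rate in total variation is due to Devroye, Mehrabian and Reddad (2020), and Daskalakis, Kandiros and Yao (2025) obtained efficient, nearly optimal estimators for classes satisfying a modified log-Sobolev inequality. We know of no published tractable estimator that attains the nonparametric minimax rate on general bounded degree graphs of growing size.

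The difficulty is that accurate components need not make an accurate density. Second order perturbation bounds are available under strong spatial mixing (Lin, Smith and Zhao, 2026). Without mixing, errors of size $\epsilon$ in $d$ components can add coherently and produce a divergence of order $d\epsilon$; Remark 2 gives an example. This is a particular problem for smoothing. The bias of a regular parametric estimator is negligible compared with its error, whereas an optimally tuned smoother has bias of the same order as its error.

The goal of this article is to remove the accumulation of smoothing bias. We show that only one feature of the error of each component matters to first order, namely its conditional mean given the neighboring variables. For each value of the neighbors this is a single number, which can be estimated at the parametric rate and subtracted. As an example of the resulting bound, take splines of order $m$ with all main effects and $e$ two-way interactions forming a graph of bounded degree. Once $n\gtrsim\gamma^2\log\{n(p+d)\}$, and for $2\le\gamma\le\sqrt p$, the KL risk of the joint density is of order
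\begin{equation}
d\,n^{-2m/(2m+1)}+e\Big(\frac{\log n}{n}\Big)^{2m/(2m+1)}+\frac{p\gamma\log p}{n},
\label{eq:new}
\end{equation}
and no estimator does better. The same holds for the symmetrized divergence when $\min\{d,\gamma\}$ is bounded, which includes the fixed $d$ setting of \eqref{eq:old}.

The new ingredient is the correction and its analysis in Theorem \ref{thm:corr}. It builds on one-step estimation of functionals (Bickel et al., 1993; Bickel and Ritov, 2003). The proof conditions on separated blocks, as in Besag (1974) and Dagan et al.\ (2021), and combines color classes by H\"older's inequality, as in Janson (2004). For the cGGM we adapt the estimator of Cai, Liu and Luo (2011). Frobenius rates of the order we need there are known in related settings (Rothman et al., 2008; Yuan and Zhang, 2014), and we include a proof that allows strongly dependent covariates.

Section 2 presents the model and the estimator. Section 3 treats the case in which the interactions and their smoothness are unknown. Section 4 states the theoretical results, and the Appendix contains the proofs.

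\section{Density Estimation with Corrected SS ANOVA and cGGM}

\subsection{The Semiparametric Density Model}

Let $X_i$ take values in $\mathcal X_i\subset[-1,1]$, and let $\rho=\rho_1\otimes\cdots\otimes\rho_d$ be a known product probability measure. For $S\subset\{1,\dots,d\}$, write $\bx_S$ and $\bx_{-S}$ for the coordinates inside and outside $S$, and $\rho_S$ for the marginal of $\rho$. Let $\mathcal A_i$ integrate the $i$th argument against $\rho_i$, and put $\Pi_S=\prod_{i\in S}(I-\mathcal A_i)$. A function $g$ of $\bx_S$ is \emph{centered} if $\mathcal A_ig=0$ for every $i\in S$. Centered functions for different sets are orthogonal in $L_2(\rho)$.

An SS ANOVA model is specified by a family $\cS$ of nonempty sets. The density of $\bX$ with respect to $\rho$ is
\[
f_0(\bx)=\frac{e^{\eta_0(\bx)}}{\int e^{\eta_0}d\rho},\qquad \eta_0(\bx)=\sum_{S\in\cS}\eta_S(\bx_S),
\]
where $\eta_S$ belongs to a reproducing kernel Hilbert space (RKHS) $\cH_S$ of centered functions. The cGGM is
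\[
\bY|\bX=\bx\sim\mathrm N(\Psi_0\bx,\Lambda_0^{-1}),\qquad\Psi_0=-\Lambda_0^{-1}\Theta_0^T .
\]
Put $\bZ=(\bY^T,\bX^T)^T$ and $\Gamma_0=(\Lambda_0^T,\Theta_0^T)^T$. We observe $3n$ independent copies of $\bZ$ and divide them into three parts of size $n$, with sample averages $P_n$, $P_n'$ and $P_n''$. The third part is used only in Section 3. The bounds $B,r,D,C_L,C_U,C_\Psi,\gamma$ used below are defined in Section 4.1 and are taken as known.

\subsection{Local Pseudo Likelihood and Bias Correction}

For each node $i$ we solve
\begin{equation}
(g_S^{(i)})_{S\ni i}=\argmin\Big\{P_n\exp\Big(-\sum_{S\in\cS,\,S\ni i}g_S\Big):\ \norm{g_S}_{\cH_S}\le B\Big\},
\label{eq:pilot}
\end{equation}
and take $\tilde\eta_S=g_S^{(\min S)}$ as the initial estimate. This is a nodewise form of the Jeon and Lin criterion, closely related to that of Dong and Wang (2022) and to the interaction screening objective of Vuffray et al.\ (2016). By the representer theorem it is a convex program in at most $Dn$ variables.

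We describe the correction for any family $\cF$ of fitted sets and any centered estimates $\tilde\eta_S$, $S\in\cF$. In this section $\cF=\cS$. For a set of nodes $U$ let $\tilde H_U=\sum_{T\in\cF,\,T\cap U\ne\emptyset}\tilde\eta_T$. For $S\in\cF$, the fitted conditional density of $\bX_S$ and its centered part are
\[
\tilde\pi_S(u|\bx)=\frac{\exp\tilde H_S(u,\bx_{-S})}{\int\exp\tilde H_S(v,\bx_{-S})\,\rho_S(dv)},\qquad
g_{S,\bx}=\Pi_S\tilde\pi_S(\cdot|\bx).
\]
Let $U_S$ be the union of all $T\in\cF$ that contain $S$, and let $w_S=\exp(-\tilde H_{U_S})$. Define
\begin{equation}
\hat c_S(\bx)=\frac{P_n'(w_S\,g_{S,\bx})}{P_n'w_S},\qquad
\hat\eta(\bx)=\sum_{S\in\cF}\{\tilde\eta_S(\bx_S)+\hat c_S(\bx)\},\qquad
\hat f(\bx)=\frac{e^{\hat\eta(\bx)}}{\int e^{\hat\eta}d\rho}.
\label{eq:corr}
\end{equation}
In the numerator of $\hat c_S(\bx)$, the point $\bx$ is fixed and $w_S(\bX)g_{S,\bx}(\bX_S)$ is averaged over the second part of the sample.

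The weight $w_S$ makes the variables in $U_S$ behave approximately as a sample from $\rho$. Orthogonality then isolates the error of the single component $S$, so that $\hat c_S(\bx)$ estimates minus the conditional mean of $\tilde\eta_S-\eta_S$ given $\bX_{-S}=\bx_{-S}$.

Evaluating $\hat\eta$ at a point takes $O(nd)$ integrals of dimension at most $r$, the highest order of interaction. As with other pseudo likelihood methods, the density is delivered up to its normalizing constant, which we do not compute. The function $\hat c_S$ depends on all neighbors of $S$, so $\hat\eta$ generally lies outside the original model space.

\subsection{Estimation for the cGGM}

Write $|\cdot|_q$ for the $\ell_q$ norm of a vector, and $\Gamma_j$ for the $j$th column of a matrix $\Gamma$. Let $\hat\Sigma=P_n\bZ\bZ^T$. For $v=(a^T,b^T)^T\in\mathbb R^{p+d}$ put $|v|_*=(1+4C_\Psi)|a|_1+|b|_1$. With $\bm e_j$ the $j$th coordinate vector, compute
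\[
\tilde\Gamma_j=\argmin\{|v|_*:\ |\hat\Sigma v-\bm e_j|_\infty\le\lambda\},\qquad j=1,\dots,p,
\]
and set $\tilde\Gamma_j=0$ if the program is infeasible. Then let $\hat\Gamma=(\hat\Lambda^T,\hat\Theta^T)^T$ be a point closest to $\tilde\Gamma$ in the norm
\[
\norm{\Delta}_\#^2=\sum_{j=1}^p\big(\Delta_j^T\hat\Sigma\Delta_j+\gamma^{-1}|\Delta_j|_1^2\big),
\]
subject to the convex constraints
\begin{equation}
\Lambda=\Lambda^T,\qquad C_LI\preceq\Lambda\preceq C_UI,\qquad\max_j|\Theta_j|_1\le\sqrt\gamma\,C_UC_\Psi .
\label{eq:constr}
\end{equation}
Put $\hat\Psi=-\hat\Lambda^{-1}\hat\Theta^T$ and let $\hat f(\by|\bx)$ be the $\mathrm N(\hat\Psi\bx,\hat\Lambda^{-1})$ density. The joint estimate is $\hat f(\bz)=\hat f(\bx)\hat f(\by|\bx)$.

\section{Graph Estimation for the SS ANOVA Model}

Suppose now that $\cS$, the interaction structure of the marginal density of $\bX$, is unknown. For every set $S$ of at most $r$ nodes, fix a list of at most $n$ spaces, such as splines of different orders. A \emph{candidate} at node $i$ consists of at most $D$ sets containing $i$, each with one space from its list. There are at most $(1+nd^r)^D$ candidates, a polynomial number.

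We fit each candidate by \eqref{eq:pilot} and keep the fit with the smallest value of $P_n''\exp(-\sum g_S)$. Denote its components by $g_S^{(i)}$. Let $\cF$ consist of the sets $S$ that are chosen at every $i\in S$, put $\tilde\eta_S=g_S^{(\min S)}$, and apply the correction \eqref{eq:corr}. For a threshold $t$, the estimated structure is
\[
\hat\cS_t=\{S\in\cF:\ \norm{\tilde\eta_S}_{L_2(\rho)}>t\}.
\]

\section{Theoretical Analysis}

\subsection{Notation and Assumptions}

We write $P$ for integration under the true distribution and $\E$ for expectation. For functions, $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\rho)$, and $\norm{\cdot}_1$ to $L_1(\rho)$. Let $\KL(f,g)=\int f\log(f/g)$, $\SKL(f,g)=\KL(f,g)+\KL(g,f)$ and $L=\log\{n(p+d)\}$.

\begin{assumption}[Interaction structure]\label{a:graph}
Each $S\in\cS$ has at most $r$ nodes, and each node lies in at most $D$ members of $\cS$. The functions $\eta_S$ are centered and $\sup|\eta_S|\le B$.
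\end{assumption}

\begin{assumption}[Smoothness]\label{a:rkhs}
Each $\cH_S$ is a separable RKHS of measurable centered functions whose kernel satisfies $R_S(u,u)\le1$, and $\norm{\eta_S}_{\cH_S}\le B$.
\end{assumption}

\begin{assumption}[Conditional model]\label{a:gauss}
Each column of $\Gamma_0$ has at most $\gamma$ nonzero entries, $C_LI\preceq\Lambda_0\preceq C_UI$ with $C_L>0$, and each row of $\Psi_0$ has $\ell_1$ norm at most $C_\Psi$. Each $\rho_i$ has variance at least $v_0>0$.
\end{assumption}

Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $r,D,B,C_L,C_U,C_\Psi,v_0$. They do not depend on $n,d,p,\gamma$ or the kernels, although they can be exponentially large in powers of $r,D,B$. No constant is assumed small, so $\bX$ may have long range dependence. When $d$ is fixed, every SS ANOVA model has bounded $r$ and $D$.

Let $k\le p\gamma$ be the number of nonzero entries of $\Gamma_0$. Let $\mu_{S,1}\ge\mu_{S,2}\ge\cdots$ be the eigenvalues of $R_S$ in $L_2(\rho_S)$, and define
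\[
\cN_S(\tau)=\sum_\nu\frac{\mu_{S,\nu}}{\mu_{S,\nu}+\tau},\qquad
\epsilon_S^2=\inf_{\tau>0}\Big\{\tau+\frac{1+\cN_S(\tau)}{n}\Big\},\qquad
\cE=\sum_{S\in\cS}\epsilon_S^2 .
\]
Here $\cN_S$ is the effective dimension (Caponnetto and De Vito, 2007), and $\epsilon_S^2$ is the usual rate for estimating one function in $\cH_S$.

\subsection{Consistency of the Estimated Components}

\begin{theorem}\label{thm:comp}
(a) Under Assumptions \ref{a:graph} and \ref{a:rkhs}, the estimates \eqref{eq:pilot} satisfy $\E\sum_{S\in\cS}\norm{\tilde\eta_S-\eta_S}^2\le C\cE$.

(b) Under Assumptions \ref{a:graph} and \ref{a:gauss}, there are $C_1,C_2$ such that, if
\begin{equation}
\lambda=C_1\sqrt{L/n},\qquad n\ge C_2\gamma^2L,
\label{eq:n}
\end{equation}
then with probability at least $1-n^{-2}$,
\[
\norm{\hat\Lambda-\Lambda_0}_F^2+P|(\hat\Psi-\Psi_0)\bX|_2^2\le C\frac{kL}{n},\qquad
\sup_{\bx\in[-1,1]^d}|(\hat\Psi-\Psi_0)\bx|_2^2\le C\min\{d,\gamma\}\frac{kL}{n}.
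\]
\end{theorem}

\noindent\textbf{Remark 1:} Part (b) puts no upper bound on the eigenvalues of the covariance matrix of $\bX$, nor on the number of responses linked to one covariate. The bound uniform in $\bx$ is needed because the symmetrized divergence also integrates against $\hat f(\bx)$.

\medskip
\noindent\textbf{Remark 2:} Part (a) alone does not give the right rate for the density. Take $\rho_i$ uniform on $[-1,1]$ and $\eta_0=\beta\bx^TG\bx$, where $G$ is the adjacency matrix of a 3-regular graph with second eigenvalue at most $3-a$, for a fixed $a\in(0,3)$. If $|\sum x_i|\le d/2$, then $\bx^TG\bx\le(3-3a/4)d$. On $[1-u,1]^d$, a set of measure $(u/2)^d$, we have $\bx^TG\bx\ge3(1-u)^2d$. Taking $u$ small and then $\beta$ large, both independent of $d$, gives $\Pr(|\sum X_i|\le d/2)\le1/2$. By symmetry, $\sum X_i$ has mean zero and exceeds $d/2$ with probability at least $1/4$. For $\tilde\eta=\eta_0+\epsilon\sum x_i$ and its density $\tilde f$ we therefore have
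\[
\norm{\tilde\eta-\eta_0}^2=d\epsilon^2/3,\qquad\KL(f_0,\tilde f)=\log Pe^{\epsilon\sum X_i}\ge d\epsilon/2-\log4 .
\]
So the squared $L_2(\rho)$ error of the log density is not a valid proxy for the divergence when $d$ grows.

\subsection{Convergence Rates for the Density Estimates}

The next theorem shows that the correction turns the squared errors of the components into a bound on the divergence. It applies to any method of initial estimation.

\begin{theorem}\label{thm:corr}
Suppose that Assumption \ref{a:graph} holds. Let $\cF$ and $(\tilde\eta_S)_{S\in\cF}$ satisfy the same conditions as $\cS$ and $(\eta_S)$ in that assumption, and be independent of the second part of the sample. Put $\eta_S=0$ for $S\notin\cS$. Then for all $n$ and $d$, conditionally on $\cF$ and $(\tilde\eta_S)$, the estimate \eqref{eq:corr} satisfies
\begin{equation}
\E\,\SKL\big(f_0(\bx),\hat f(\bx)\big)\le C\Big\{\sum_{S\in\cF}\Big(\norm{\tilde\eta_S-\eta_S}^2+\frac1n\Big)+\sum_{S\in\cS\setminus\cF}\norm{\eta_S}\Big\}.
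\label{eq:blackbox}
\end{equation}
\end{theorem}

Combining Theorems \ref{thm:comp} and \ref{thm:corr} gives our main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:graph}--\ref{a:gauss} and \eqref{eq:n}, the estimate of Section 2 satisfies
\begin{align*}
\E\,\KL\big(f_0(\bz),\hat f(\bz)\big)&\le C\Big(\cE+\frac{kL}{n}\Big),\\
\E\,\SKL\big(f_0(\bz),\hat f(\bz)\big)&\le C\Big(\cE+\min\{d,\gamma\}\frac{kL}{n}\Big).
\end{align*}
\end{theorem}

\noindent\textbf{Remark 3:} i) Consider fixed $d$, as in \eqref{eq:old}. The eigenvalue and smoothness conditions of Luo, Liu and Wang place $\eta_S$ in a space with $\mu_{S,\nu}=O(\nu^{-sq})$. Taking $\tau=\lambda_1^q$ gives $\cE=O(n^{-1}\lambda_1^{-1/s}+\lambda_1^q)$ for every $\lambda_1\le1$. The factor $p^2$ in the parametric term becomes $k\le p\gamma$, and $\max\{\gamma^4,p+s_\Lambda\}$ in the sample size becomes $\gamma^2$. Incoherence is not needed, and neither is their hypothesis that the estimate stays uniformly bounded.

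ii) Unlike them, we assume bounded covariates, bounded kernels and a product measure $\rho$, as is usual for SS ANOVA models. For fixed $d$, the bound $C_\Psi$ follows from a bound on $\norm{\Theta_0}_F$, which their rate treats as a constant.

\medskip
The following lower bound holds for all density estimators, whether tractable or not.

\begin{theorem}\label{thm:lower}
Fix $\rho$, $\cS$ and the spaces $\cH_S$, and let $\mathcal P$ be the class of densities satisfying Assumptions \ref{a:graph}--\ref{a:gauss}, with $C_L\le1/2$ and $C_U\ge2$. Suppose that $p$ exceeds an absolute constant, $2\le\gamma\le\sqrt p$ and $n\ge\gamma^2\log p$. Then
\[
\inf_{\hat f}\sup_{f_0\in\mathcal P}\E\,\KL(f_0,\hat f)\ge c\Big\{\sum_{S\in\cS}\max_{N\ge1}\min\Big(\frac Nn,\mu_{S,N}\Big)+\frac{p\gamma\log p}{n}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\rho$ be uniform on $[0,1]^d$. Let $\cS$ consist of all main effects and $e$ two-way interactions, with centered Sobolev spaces of order $m\ge1$ and their tensor products. Under \eqref{eq:n} and the conditions of Theorem \ref{thm:lower}, the minimax KL risk is of order \eqref{eq:new} and is attained by the estimate of Section 2. The same holds for the symmetrized divergence if $\min\{d,\gamma\}$ is bounded. The constants may also depend on $m$ and on that bound.
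\end{corollary}

Our last result concerns the procedure of Section 3. Put $\kappa^2=\max_{S\in\cS}\epsilon_S^2+L/n$.

\begin{theorem}\label{thm:select}
Assume the conditions of Theorem \ref{thm:main}. Suppose that every listed space meets the conditions on the space in Assumption \ref{a:rkhs}, and that the list for each $S\in\cS$ contains $\cH_S$. There is a constant $C_0$ with the following properties.

(a) For the estimate of Section 3, both bounds of Theorem \ref{thm:main} hold with $\cE$ replaced by
\[
\cE+\frac{dL}{n}+\sum_{S\in\cS}\norm{\eta_S}\,I(\norm{\eta_S}\le C_0\kappa).
\]

(b) If $C_0\kappa\le t<\min_{S\in\cS}\norm{\eta_S}/2$, then $\hat\cS_t=\cS$ with probability at least $1-Cn^{-2}$.

(c) Suppose that each list contains one space, and put $\bar\kappa^2=\max_{|S|\le r}\epsilon_S^2+L/n$. With no condition on the sizes of the $\eta_S$, a constrained maximum likelihood estimate $\check f(\bx)$ that does not use $\cS$ satisfies $\SKL(f_0(\bx),\check f(\bx))\le Cd\bar\kappa^2$ with probability at least $1-Cn^{-2}$.
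\end{theorem}

\noindent\textbf{Remark 4:} By part (a), not knowing the interactions or their smoothness costs only $dL/n$ when all nonzero components exceed $C_0\kappa$. Part (c) allows weaker components, but its estimator requires $d$-dimensional integrals. We do not know whether a polynomial time estimator can match it. We also leave open whether the factor $\min\{d,\gamma\}$ in Theorem \ref{thm:main} is necessary when $d$ and $\gamma$ both grow.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbeel, P., Koller, D. and Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. \emph{J. Mach. Learn. Res.} 7, 1743--1788.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36, 192--236.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

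Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 331--368.

Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. \emph{Proc. 53rd ACM Symposium on Theory of Computing}.

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} 14, 2338--2361.

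Dong, H. and Wang, Y. (2022). Nonparametric neighborhood selection in graphical models. \emph{J. Mach. Learn. Res.} 23.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Gu, C. (2013). \emph{Smoothing Spline ANOVA Models}, 2nd edn. Springer.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.} 25, 2451--2492.

Huang, S.-C., Chi, C.-M. and Chen, J. (2026). Breaking the curse with BAND: nonparametric distribution estimation in high dimensions. arXiv:2607.26955.

Janofsky, E. (2015). \emph{Exponential Series Approaches for Nonparametric Graphical Models}. PhD thesis, University of Chicago. arXiv:1506.03537.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

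Jeon, Y. and Lin, Y. (2006). An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. \emph{Statist. Sinica} 16, 353--374.

Lin, N., Smith, A. and Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} 28, 734--755.

Liu, H., Xu, M., Gu, H., Gupta, A., Lafferty, J. and Wasserman, L. (2011). Forest density estimation. \emph{J. Mach. Learn. Res.} 12, 907--951.

Luo, R., Liu, A. and Wang, Y. (2019). Combining smoothing spline with conditional Gaussian graphical model for density and graph estimation. arXiv:1904.00204.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2, 494--515.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

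Vandermeulen, R. A., Tai, W. M. and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \emph{Advances in Neural Information Processing Systems} 29.

Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model estimation. \emph{IEEE Trans. Inform. Theory} 60, 1673--1687.

\endgroup

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of the Theoretical Results}

For a set of nodes $U$, let $H_U=\sum_{T\in\cS,\,T\cap U\ne\emptyset}\eta_T$ and $\zeta_U(\bx_{-U})=\int e^{H_U}d\rho_U$. The conditional density of $\bX_U$ given $\bX_{-U}$, with respect to $\rho_U$, is $\pi_U=e^{H_U}/\zeta_U$. We begin with two lemmas needed for Theorem \ref{thm:comp}.

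\begin{lemma}[Local densities]\label{lem:local}
Under Assumption \ref{a:graph}, both $\pi_U$ and the marginal density of $\bX_U$ lie between $e^{-2|U|DB}$ and $e^{2|U|DB}$. If each $\rho_i$ has variance at least $v_0$, then $P(b^T\bX)^2\ge c|b|_2^2$ for all $b$.
\end{lemma}

\begin{proof}
We have $|H_U|\le|U|DB$, and the marginal density is an average of conditional densities. For the second claim, color the nodes with at most $rD$ colors so that no member of $\cS$ contains two nodes of the same color. Some color class $J$ has $|b_J|_2^2\ge|b|_2^2/(rD)$. Given $\bX_{-J}$, the variables $X_i$, $i\in J$, are independent with variances at least $e^{-2DB}v_0$. Hence $P(b^T\bX)^2\ge\E\,\mathrm{Var}(b^T\bX|\bX_{-J})\ge c|b|_2^2$.
\end{proof}

Thus, for a nonnegative function of a bounded number of coordinates, the integrals under $P$ and $\rho$ agree up to constant factors. We use this without further comment.

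We also use the following consequence of the inequality of Bousquet (2002). Let $\xi$ be a random element of a separable Hilbert space with norm $|\cdot|$. Suppose that $|\xi|\le b$ and that the inner product of $\xi$ with any unit vector has second moment at most $\sigma^2$. Then, with probability at least $1-e^{-t}$,
\begin{equation}
|(P_n-P)\xi|\le2\sqrt{P|\xi|^2/n}+\sigma\sqrt{2t/n}+3bt/n .
\label{eq:bousquet}
\end{equation}

\begin{lemma}[Control of the local fits]\label{lem:pilot}
Suppose that Assumptions \ref{a:graph} and \ref{a:rkhs} hold. For the solution of \eqref{eq:pilot}, let $h_S=g_S^{(i)}-\eta_S$ and $h=\sum_{S\ni i}h_S$. Then $\E\norm h^2\le C\sum_{S\ni i}\epsilon_S^2$. For $t\ge1$, $\norm h^2\le C(\sum_{S\ni i}\epsilon_S^2+t/n)$ with probability at least $1-Ce^{-t}$.
\end{lemma}

\begin{proof}
Let $w=\exp(-H_{\{i\}})$. Since $\mathcal A_ih=0$, conditioning on $\bX_{-i}$ gives $P(wh)=0$. The true components are feasible, so $P_n\{w(e^{-h}-1)\}\le0$. Since $|h|\le2DB$, we have $e^{-h}-1\ge-h+ch^2$, and therefore $P_nh^2\le CP_n(wh)$. It follows that
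\begin{equation}
\norm h^2\le CPh^2\le C|(P_n-P)(wh)|+C|(P_n-P)h^2| .
\label{eq:basic}
\end{equation}

Let $K_S$ be the operator on $\cH_S$ defined by $\langle g,K_Sg'\rangle_{\cH_S}=\langle g,g'\rangle$. Its nonzero eigenvalues are the nonzero $\mu_{S,\nu}$. For $\tau_S>0$ put $A_S=K_S+\tau_SI$ and $\xi_S=A_S^{-1/2}R_S(\bX_S,\cdot)$. Then
\begin{equation}
g(\bX_S)=\langle A_S^{1/2}g,\xi_S\rangle_{\cH_S},\qquad
\norm{A_S^{1/2}g}_{\cH_S}\le\norm g+\sqrt{\tau_S}\,\norm g_{\cH_S}\qquad(g\in\cH_S).
\label{eq:repr}
\end{equation}
Let $\xi$ be any of $\xi_S$, $w\xi_S$ and $\xi_S\otimes R_T(\bX_T,\cdot)$. In the notation of \eqref{eq:bousquet},
\begin{equation}
P|\xi|^2\le C\,\tr(A_S^{-1}K_S)=C\cN_S(\tau_S),\qquad b\le C\tau_S^{-1/2},\qquad\sigma^2\le C .
\label{eq:moments}
\end{equation}
The last bound follows from $A_S^{-1/2}K_SA_S^{-1/2}\preceq I$. In the tensor case, a unit vector is an operator $u:\cH_S\to\cH_T$ of Hilbert-Schmidt norm one, and its squared inner product with $\xi$ is at most $\norm{u\xi_S}_{\cH_T}^2$, whose mean is at most $C\,\tr(uu^*)=C$.

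Let $W$ be the sum of $|(P_n-P)\xi|$ over the at most $D+D^2$ vectors $w\xi_S$ and $\xi_S\otimes R_T(\bX_T,\cdot)$ with $S,T\ni i$. We have $\norm{h_S}_{\cH_S}\le2B$, and $\norm{h_S}\le\norm h$ by orthogonality. So \eqref{eq:basic} and \eqref{eq:repr} give $\norm h^2\le CW(\norm h+\sum_S\sqrt{\tau_S})$, whence
\[
\norm h^2\le C\Big(W^2+\sum_{S\ni i}\tau_S\Big).
\]
Since $\E W^2\le C\sum_S\cN_S(\tau_S)/n$, optimizing over $\tau_S$ proves the first claim. For the second, add $t/n$ to a nearly optimal $\tau_S$, which does not increase $\cN_S$, and apply \eqref{eq:bousquet} and \eqref{eq:moments}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:comp}.}
Part (a) follows by summing Lemma \ref{lem:pilot} over $i$, because $\norm h^2=\sum_{S\ni i}\norm{h_S}^2$.

For part (b), let $\Sigma=P\bZ\bZ^T$ and $|v|_\Sigma^2=v^T\Sigma v$. The vector $\bm\varepsilon=\Gamma_0^T\bZ$ is $\mathrm N(0,\Lambda_0)$ and independent of $\bX$, and $\bY=\Psi_0\bX+\Lambda_0^{-1}\bm\varepsilon$. Hence $\Sigma\Gamma_{0,j}=P(\bZ\varepsilon_j)=\bm e_j$. By Lemma \ref{lem:local}, for $v=(a^T,b^T)^T$,
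\begin{equation}
|v|_\Sigma^2=a^T\Lambda_0^{-1}a+P\{(b+\Psi_0^Ta)^T\bX\}^2\ge c\big(|a|_2^2+|b+\Psi_0^Ta|_2^2\big).
\label{eq:sigma}
\end{equation}
Also $|\Psi_0^Ta|_1\le C_\Psi|a|_1$. The coordinates of $\bZ$ and $\bm\varepsilon$ are sub-Gaussian with bounded constants. By Bernstein's inequality and a union bound, for large $C_1$ the event
\[
\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\lambda,\qquad\max_j|\hat\Sigma\Gamma_{0,j}-\bm e_j|_\infty\le\lambda
\]
has probability at least $1-n^{-2}$. We work on this event, and choose $C_2$ so that $\gamma\lambda$ is a small constant.

Let $J$ be the support of $\Gamma_{0,j}$, let $k_j=|J|$, and write $v=\tilde\Gamma_j-\Gamma_{0,j}=(a^T,b^T)^T$. Since $\Gamma_{0,j}$ is feasible, $|v_{J^c}|_*\le|v_J|_*$ and $|\hat\Sigma v|_\infty\le2\lambda$. By \eqref{eq:sigma},
\[
|v|_*\le2|v_J|_*\le C|a_J|_1+2|(b+\Psi_0^Ta)_J|_1+2C_\Psi|a|_1\le C\sqrt{k_j}\,|v|_\Sigma+|v|_*/2 .
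\]
So $|v|_1\le C\sqrt{k_j}\,|v|_\Sigma$, and
\[
|v|_\Sigma^2\le v^T\hat\Sigma v+\lambda|v|_1^2\le C\lambda\sqrt{k_j}\,|v|_\Sigma+C\gamma\lambda|v|_\Sigma^2 .
\]
Therefore $|v|_\Sigma\le C\sqrt{k_j}\lambda$, $|v|_1\le Ck_j\lambda$ and $v^T\hat\Sigma v\le Ck_j\lambda^2$. Summing over $j$ gives $\norm{\tilde\Gamma-\Gamma_0}_\#^2\le Ck\lambda^2$.

The matrix $\Gamma_0$ satisfies \eqref{eq:constr}, because $\Theta_{0,j}=-\Psi_0^T\Lambda_{0,j}$ and $|\Lambda_{0,j}|_1\le\sqrt\gamma C_U$. Hence $\Delta=\hat\Gamma-\Gamma_0$ has $\norm\Delta_\#\le2\norm{\tilde\Gamma-\Gamma_0}_\#$. As $\lambda\le1/\gamma$,
\[
\sum_j|\Delta_j|_\Sigma^2\le\norm\Delta_\#^2\le Ck\lambda^2,\qquad\sum_j|\Delta_j|_1^2\le C\gamma k\lambda^2 .
\]
Write $\Delta_j=(a_j^T,b_j^T)^T$. We have $\hat\Psi-\Psi_0=-\hat\Lambda^{-1}A$, where $A=\hat\Lambda\Psi_0+\hat\Theta^T$ has rows $u_j^T=(b_j+\Psi_0^Ta_j)^T$. The first bound now follows from the identity in \eqref{eq:sigma}. For the second, $|A\bx|_2^2\le\sum_j|u_j|_1^2$, and $|u_j|_1^2$ is bounded both by $d|u_j|_2^2\le Cd|\Delta_j|_\Sigma^2$ and by $C|\Delta_j|_1^2$. \qed

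\medskip
We turn to Theorem \ref{thm:corr}. Let $\cG=\cS\cup\cF$, and join two nodes if they lie in a common member of $\cG$. This graph has degree at most $2rD$. For $S\in\cG$, let $V_S$ be the set of nodes within distance two of $S$, and call a function \emph{$S$-local} if it depends only on $\bx_{V_S}$. The next lemma takes the place of a mixing condition.

\begin{lemma}[Control of exponential moments]\label{lem:exp}
Let $F_S$, $S\in\cG$, be $S$-local functions with $|F_S|\le b$. There is a constant $C_b$, depending only on $b,r,D,B$, such that

(a) $\log P\exp(\sum_SF_S)\le C_b\sum_S\norm{F_S}_1$;

(b) if $\E(F_S|\bX_{-V_S})=0$ for every $S$, then $\log P\exp(\sum_SF_S)\le C_b\sum_S\norm{F_S}^2$.
\end{lemma}

\begin{proof}
Each $V_S$ is within distance one of $V_T$ for only a bounded number of sets $T$. Greedy coloring therefore divides $\cG$ into $K\le C$ classes, within each of which the sets $V_S$ are disjoint and nonadjacent. By H\"older's inequality,
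\[
\log P\exp\Big(\sum_SF_S\Big)\le\frac1K\sum_{\text{classes }\mathcal C}\log P\exp\Big(K\sum_{S\in\mathcal C}F_S\Big).
\]
Fix a class and condition on the coordinates outside $\bigcup_{S\in\mathcal C}V_S$. No term of $\eta_0$ meets two of these blocks. The blocks $\bX_{V_S}$ are thus conditionally independent, with densities $\pi_{V_S}\le C$, and the conditional expectation is $\prod_S\int e^{KF_S}\pi_{V_S}d\rho_{V_S}$. For $|u|\le Kb$ we have $e^u\le1+C_b|u|$ and $e^u\le1+u+C_bu^2$. So each factor is at most $1+C_b\norm{F_S}_1$ in case (a), and at most $1+C_b\norm{F_S}^2$ in case (b). These bounds do not depend on the conditioning values, and the result follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:corr}.}
Put $\tilde\eta_T=0$ for $T\notin\cF$ and $\delta_T=\tilde\eta_T-\eta_T$. Let $\mathcal R$ denote the expression in braces in \eqref{eq:blackbox}.

\smallskip
\emph{Step 1: reduction to exponential moments.}
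The function $\psi(t)=\log Pe^{t(\hat\eta-\eta_0)}$ is convex with $\psi(0)=0$, and the symmetrized divergence equals $\psi'(1)-\psi'(0)$. Convexity gives $\psi'(1)\le\psi(2)-\psi(1)$ and $-\psi(1)\le-\psi'(0)\le\psi(-1)$. Thus
\[
\SKL\big(f_0(\bx),\hat f(\bx)\big)\le\psi(2)+2\psi(-1),
\]
and it suffices to show that $\E\psi(t)\le C\mathcal R$ for $t\in\{-1,2\}$.

\smallskip
\emph{Step 2: decomposition.}
For $S\in\cF$ let $w_S^0=\exp(-H_{U_S})$ and $z_S=Pw_S^0=P\zeta_{U_S}^{-1}$. Define
\[
M_S(\bx)=\delta_S(\bx_S)-\langle\delta_S,\pi_S(\cdot|\bx)\rangle,\qquad
N_S(\bx)=\frac{P_n'(w_S^0\,g_{S,\bx})}{z_S},\qquad
Q_S=\delta_S+\hat c_S-M_S-N_S .
\]
For $S\in\cS\setminus\cF$ put $M_S=N_S=0$ and $Q_S=-\eta_S$. With $M,N,Q$ denoting the sums over $\cG$, we have $\hat\eta-\eta_0=M+N+Q$. The weights $w_S,w_S^0$ are bounded above and below, and $|g_{S,\bx}|\le C$. Consequently $M_S,N_S,Q_S$ are $S$-local and bounded by a constant for every sample. By H\"older's inequality,
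\begin{equation}
3\psi(t)\le\log Pe^{3tM}+\log Pe^{3tN}+\log Pe^{3tQ}.
\label{eq:three}
\end{equation}

\smallskip
\emph{Step 3: the terms $M$ and $N$.}
We have $\E(M_S|\bX_{-S})=0$, $S\subset V_S$ and $\norm{M_S}\le C\norm{\delta_S}$. Lemma \ref{lem:exp}(b) gives $\log Pe^{3tM}\le C\sum_{S\in\cF}\norm{\delta_S}^2$.

Now fix $\bx$. Then $N(\bx)=P_n'G_{\bx}$, where $G_{\bx}=\sum_{S\in\cF}w_S^0g_{S,\bx}/z_S$. As a function of the observation, each summand is bounded and $S$-local, since $U_S$ lies within distance one of $S$. Moreover,
\begin{equation}
\E(w_S^0\,g_{S,\bx}|\bX_{-U_S})=\zeta_{U_S}^{-1}\int g_{S,\bx}\,d\rho_{U_S}=0 .
\label{eq:zero}
\end{equation}
Independence of the observations and Lemma \ref{lem:exp}(b) give
\[
\log\E e^{3tN(\bx)}=n\log Pe^{3tG_{\bx}/n}\le C|\cF|/n,
\]
uniformly in $\bx$. By Jensen's inequality and Fubini's theorem, $\E\log Pe^{3tN}\le C|\cF|/n$.

\smallskip
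\emph{Step 4: the remainder $Q$.}
Fix $S\in\cF$ and write $U,w,w^0,z,g_{\bx}$ without the subscript $S$. Let
\[
e_S^2=\sum_{T\in\cG,\,T\cap U\ne\emptyset}\norm{\delta_T}^2,\qquad
m_S=\sum_{T\in\cS\setminus\cF,\,T\supset S}\norm{\eta_T},\qquad
h=\tilde H_U-H_U=\sum_{T\cap U\ne\emptyset}\delta_T .
\]
Then $\norm h=e_S$ and $|w-w^0|\le C|h|$. Since $\Pi_S$ is self-adjoint and fixes $\delta_S$, we have $\langle\delta_S,g_{\bx}\rangle=\langle\delta_S,\tilde\pi_S(\cdot|\bx)\rangle$. Also $P(w^0g_{\bx})=0$ by \eqref{eq:zero}. These two facts yield the identity
\begin{align}
Q_S(\bx)={}&\langle\delta_S,\pi_S(\cdot|\bx)-\tilde\pi_S(\cdot|\bx)\rangle
+\Big\{\langle\delta_S,g_{\bx}\rangle+\frac{P(wg_{\bx})}{z}\Big\}\notag\\
&+\frac{(P_n'-P)\{(w-w^0)g_{\bx}\}}{z}
+P_n'(wg_{\bx})\Big(\frac1{P_n'w}-\frac1z\Big).
\label{eq:four}
\end{align}
We bound the four terms in turn.

For the first, boundedness of the exponents gives $\int\norm{\pi_S(\cdot|\bx)-\tilde\pi_S(\cdot|\bx)}^2\rho(d\bx)\le C\norm{\tilde H_S-H_S}^2\le Ce_S^2$. By the Cauchy-Schwarz inequality, the first term has $L_1(\rho)$ norm at most $Ce_S^2$.

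For the second, conditioning on $\bX_{-U}$ gives
\[
P(wg_{\bx})=P\Big(\zeta_U^{-1}\int g_{\bx}\,e^{-h}d\rho_U\Big).
\]
Expand $e^{-h}=1-h+O(h^2)$. The constant contributes zero, and the remainder contributes $O(e_S^2)$. In the linear part consider $\int g_{\bx}\delta_T\,d\rho_U$ for each $T$.
\begin{itemize}
\item If $S\not\subset T$, integration over a coordinate in $S\setminus T$ gives zero, since $g_{\bx}$ is centered.
\item If $T\supsetneq S$ and $T\in\cF$, then $T\subset U$. Integration over a coordinate in $T\setminus S$ gives zero, since $\delta_T$ is centered.
\item The sets $T\supsetneq S$ outside $\cF$ contribute $O(m_S)$ in total.
\item The set $T=S$ contributes $-z\langle\delta_S,g_{\bx}\rangle$.
\end{itemize}
Hence the second term is at most $C(e_S^2+m_S)$ in absolute value, uniformly in $\bx$.

The third term has mean zero and variance at most $Ce_S^2/n$. Its mean absolute value is therefore at most $C(e_S^2+1/n)$.

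The fourth is bounded by $C|P_n'(wg_{\bx})|\,|P_n'w-z|$. The two random variables here have means $P\{(w-w^0)g_{\bx}\}$ and $P(w-w^0)$, both $O(e_S)$, and variances $O(1/n)$. By the Cauchy-Schwarz inequality, its mean absolute value is also at most $C(e_S^2+1/n)$.

Together these give $\E\norm{Q_S}_1\le C(e_S^2+m_S+1/n)$. Each $T$ enters $e_S$ or $m_S$ for a bounded number of sets $S$. For $T\notin\cF$ we have $\norm{\delta_T}^2\le B\norm{\eta_T}$ and $\norm{Q_T}_1\le\norm{\eta_T}$. Lemma \ref{lem:exp}(a), applied for each sample, now gives $\E\log Pe^{3tQ}\le C\mathcal R$. Substituting Steps 3 and 4 into \eqref{eq:three} completes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Theorems \ref{thm:comp}(a) and \ref{thm:corr}, with $\cF=\cS$ and $\epsilon_S^2\ge1/n$, give $\E\,\SKL(f_0(\bx),\hat f(\bx))\le C\cE$. By the chain rule, each of the two joint divergences is the corresponding marginal divergence plus an average of conditional divergences. The average is under $f_0(\bx)$ for $\KL(f_0,\hat f)$ and under $\hat f(\bx)$ for $\KL(\hat f,f_0)$.

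Put $\Delta_\Lambda=\hat\Lambda-\Lambda_0$ and $u=(\hat\Psi-\Psi_0)\bx$. At a fixed $\bx$, the two conditional divergences add up to
\[
\tfrac12\tr(\Lambda_0^{-1}\Delta_\Lambda\hat\Lambda^{-1}\Delta_\Lambda)+\tfrac12u^T(\Lambda_0+\hat\Lambda)u\le C\big(\norm{\Delta_\Lambda}_F^2+|u|_2^2\big).
\]
On the event of Theorem \ref{thm:comp}(b), its first bound controls the average under $f_0$, and its two bounds together control the average under $\hat f$. Off that event, \eqref{eq:constr} bounds the display by $Cp\gamma$, which contributes at most $Cp\gamma/n^2\le Ck/n$ to the risk. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:lower}.}
It is enough to obtain each of the two terms separately. We take $\Theta_0=0$, so that $\bX$ and $\bY$ are independent. Under a prior on a parameter $\theta$, the Bayes KL risk with $l$ observations is the conditional mutual information $I(\theta;\bZ_{l+1}|\bZ_1,\dots,\bZ_l)$; see Haussler and Opper (1997). It is nonincreasing in $l$ and additive over independent blocks with independent priors.

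For the first term let $\Lambda_0=I$, and let $\omega_S^2$ be the summand for $S$. The family $\cS$ divides into at most $rD$ classes of disjoint sets. Keep the class with the largest $\sum\omega_S^2$, set all other components to zero, and use independent priors on the retained components. By additivity we need only bound the Bayes risk of one block with $\omega_S>0$.

Let $N$ attain the maximum in $\omega_S^2$, and let $\phi_\nu\in\cH_S$ be the eigenfunctions, normalized in $L_2(\rho)$. With independent uniform signs $\sigma_\nu$, put
\[
\eta_\sigma=a\sum_{\nu\le N}\sigma_\nu\phi_\nu,\qquad a^2=c_0\omega_S^2/N .
\]
Then $\norm{\eta_\sigma}_{\cH_S}^2\le c_0\le B^2$ for small $c_0$. These functions are bounded and have mean zero, so the squared Hellinger distance between two of the densities is comparable to $\norm{\eta_\sigma-\eta_{\sigma'}}^2$. This equals $4a^2$ times the Hamming distance between $\sigma$ and $\sigma'$. Since $na^2\le c_0$, the sample distributions for neighboring sign vectors are within total variation $1/2$ when $c_0$ is small. Assouad's argument (Tsybakov, 2009, Section 2.7) shows that any estimate of $\sigma$ has average Hamming error at least $N/4$. Apply this to the sign vector whose density is nearest to a given density estimate. Since KL divergence dominates squared Hellinger distance, the Bayes risk is at least $cNa^2=cc_0\omega_S^2$.

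For the second term let $\eta_0=0$, $g=\gamma-1$ and $b=\lfloor p/(2g)\rfloor$. Form $g$ left groups and $g$ right groups of $b$ nodes each. Let $\mathcal M$ consist of the graphs with a perfect matching between every left group and every right group. Their degrees are at most $g$, and $\log|\mathcal M|=g^2\log b!\ge cp\gamma\log p$. Draw an adjacency matrix $G$ uniformly from $\mathcal M$, and put $\Lambda_0=I+aG$ with $a^2=c_0(\log p)/n$. For small $c_0$ we have $a\gamma\le1/8$, so the model lies in $\mathcal P$.

Let $I_l=I(G;\bY_1,\dots,\bY_l)$. Comparison with $\mathrm N(0,I)$ gives $I_{3n}\le Cna^2p\gamma\le\frac14\log|\mathcal M|$ for small $c_0$. On the other hand,
\[
\Lambda_0^{-1}=I-aG+a^2G\Lambda_0^{-1}G,
\]
and the entries of the last term are at most $2a^2\gamma\le a/4$ in absolute value. With $l=C'n$ observations and $C'$ large, all sample covariances are within $a/8$ of their means with probability at least $0.9$. Thresholding at $a/2$ then recovers $G$, so Fano's inequality gives $I_l\ge\frac12\log|\mathcal M|$. The increments of $I_l$ are the Bayes risks and do not increase. The Bayes risk at $3n$ is thus at least $(I_l-I_{3n})/l\ge cp\gamma(\log p)/n$. \qed

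\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
The eigenvalues are of order $\nu^{-2m}$ for a main effect and $\{\nu^{-1}\log(1+\nu)\}^{2m}$ for an interaction; see Lin (2000). For $\tau\le1/2$ the effective dimensions are then of order $\tau^{-1/(2m)}$ and $\tau^{-1/(2m)}\log(1/\tau)$. So $\epsilon_S^2$ and $\omega_S^2$ are both of order $n^{-2m/(2m+1)}$ in the first case and $(n^{-1}\log n)^{2m/(2m+1)}$ in the second.

It remains to replace $L$ by $\log p$ in Theorem \ref{thm:main}. Put $u=dn^{1/(2m+1)}$, so that $n\cE\ge cu$ and $L\le C\log(up)$. If $u\le p^4$, then $L\le C\log p$. Otherwise $p\gamma L\le C\sqrt u\log u\le Cn\cE$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm:select}.}
Fix $i$, let $w=\exp(-H_{\{i\}})$, and condition on the first part of the sample. For a candidate $\alpha$, let $h_\alpha$ be its fitted sum minus $H_{\{i\}}$, and put $\ell_\alpha=w(e^{-h_\alpha}-1)$. The function $h_\alpha$ is bounded, involves at most $2rD$ coordinates, and satisfies $P(wh_\alpha)=0$. Hence
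\[
c\norm{h_\alpha}^2\le P\ell_\alpha\le C\norm{h_\alpha}^2,\qquad P\ell_\alpha^2\le CP\ell_\alpha .
\]
There are at most $e^{CL}$ candidates. By Bernstein's inequality, with probability at least $1-e^{-3L}$ they all satisfy $|(P_n''-P)\ell_\alpha|\le P\ell_\alpha/2+CL/n$. The selected candidate minimizes $P_n''\ell_\alpha$, so its squared error is at most $C(\min_\alpha\norm{h_\alpha}^2+L/n)$. Apply Lemma \ref{lem:pilot} with $t=3L$ to the true candidate and take a union bound over $i$. With probability at least $1-Cn^{-2}$,
\begin{equation}
\sum_{S\ni i}\norm{g_S^{(i)}-\eta_S}^2\le C\Big(\sum_{S\in\cS,\,S\ni i}\epsilon_S^2+\frac Ln\Big)\le C_0^2\kappa^2\qquad\text{for all }i,
\label{eq:sel}
\end{equation}
where absent components are zero. On this event, $\norm{\tilde\eta_S-\eta_S}\le C_0\kappa$ for $S\in\cF$. A set in $\cS\setminus\cF$ was omitted at one of its nodes, so it has $\norm{\eta_S}\le C_0\kappa$. This proves (b).

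The family $\cF$ and its fitted components always meet the conditions of Theorem \ref{thm:corr}. On the event \eqref{eq:sel}, the right side of \eqref{eq:blackbox} is at most a constant times the expression in (a), and off that event it is at most $Cd$. The conditional part is treated as in Theorem \ref{thm:main}. This proves (a).

For (c), let $\mathcal K$ be the set of sums $\sum_{1\le|S|\le r}g_S$ with
\[
\sum_S\big(\norm{g_S-\tilde\eta_S}+\bar\kappa\norm{g_S-\tilde\eta_S}_{\cH_S}\big)\le C_3d\bar\kappa .
\]
Let $\check\eta$ maximize $P_n'\eta-\log\int e^\eta d\rho$ over $\mathcal K$, and let $\check f$ be its density. A maximizer exists because $\mathcal K$ is a closed bounded convex subset of a Hilbert space and the objective is continuous and concave. Since $|\cS\cup\cF|\le2Dd$, the event \eqref{eq:sel} implies $\eta_0\in\mathcal K$ for large $C_3$. The derivative of the objective at $\check\eta$ in the direction of $\eta_0$ is then nonpositive, that is, $\int(\check\eta-\eta_0)\check f\,d\rho\le P_n'(\check\eta-\eta_0)$. Using \eqref{eq:repr} with $\tau_S=\bar\kappa^2$, we obtain
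\[
\SKL\big(f_0(\bx),\check f(\bx)\big)\le(P_n'-P)(\check\eta-\eta_0)\le2C_3d\bar\kappa\max_{|S|\le r}\norm{(P_n'-P)\xi_S}_{\cH_S}.
\]
The definition of $\epsilon_S$ and the monotonicity of $\cN_S$ give $\cN_S(\bar\kappa^2)\le n\bar\kappa^2$. By \eqref{eq:bousquet} and \eqref{eq:moments} with $t=(r+2)L$, the maximum is at most $C\bar\kappa$ with probability at least $1-n^{-2}$. This proves (c). \qed

\end{document}
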